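# A Short Proof of the Central Limit Theorem for Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the central limit theorem of Del Moral, Doucet and Jasra (2006) for Sequential Monte Carlo samplers. Like their theorem, ours covers estimates of expectations and of normalizing constants at a fixed time, either without resampling or with multinomial resampling at every iteration. We assume only that the importance weights are valid, that the test function is integrable and that the asymptotic variance in question is finite. The idea is to prove consistency for test functions which depend on the number of particles and converge in $L^1$. A single expansion of a characteristic function then gives both the law of large numbers and the Gaussian limit. No truncation, Lindeberg condition or limit theorem for triangular arrays is needed.

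*Keywords:* Central Limit Theorem, Characteristic Function, Importance Sampling, Normalizing Constant, Resampling, Sequential Monte Carlo.

## 1. Introduction

Let $\pi_1,\ldots,\pi_n$ be probability measures on a measurable space $(E,\mathcal E)$, where $\pi_k=\gamma_k/Z_k$ and the constants $Z_k$ are unknown. A Sequential Monte Carlo (SMC) sampler approximates these measures in turn with $N$ particles. The particles are moved by Markov kernels $K_k$, weighted with the help of backward Markov kernels $L_{k-1}$, and possibly resampled. The main limit theorem of Del Moral, Doucet and Jasra (2006; Proposition 3.2), henceforth DDJ, states that the resulting estimates are asymptotically normal as $N\to\infty$, and expresses their variances through the backward kernels.

The difficulty is that resampling makes the particles dependent. DDJ take asymptotic normality from Del Moral (2004) and Chopin (2004), and then rearrange the variance. Proofs of normality go back to Del Moral and Guionnet (1999), and were simplified or extended by Chopin (2004), Künsch (2005), Douc and Moulines (2008) and Chan and Lai (2013). These later proofs have two layers. A law of large numbers is obtained first, and is then used to check the hypotheses of a central limit theorem for triangular arrays. When the weights or test functions are unbounded, both layers require control of the tails.

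We replace the two layers by one calculation. The remainder in the Taylor expansion of a characteristic function is itself a test function, which depends on $N$ and converges in $L^1$. If such test functions are allowed in the induction hypothesis, that hypothesis disposes of the remainder directly. The stronger hypothesis is easy to propagate, because weighting and moving the particles are contractions in $L^1$. The only limit theorems that we quote are dominated convergence, Lévy's continuity theorem and Slutsky's lemma.

Section 2 describes the sampler. Section 3 states a result about one sampling step, then the central limit theorem, and compares the argument with earlier ones. Complete proofs are in the Appendix.

## 2. SMC Samplers

### 2.1. Targets and Weights

We write $\nu(f)=\int f\,\mathrm d\nu$, and $f\nu$ for the measure with density $f$ with respect to $\nu$. Put $y_1=x_1$ and $y_k=(x_{k-1},x_k)$ for $k\ge2$. A function on $E$ is regarded as a function of $y_k$, or of $x_{1:k}=(x_1,\ldots,x_k)$, through the last coordinate. We also write

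$$(\nu\otimes K_k)(\mathrm dy_k)=\nu(\mathrm dx_{k-1})K_k(x_{k-1},\mathrm dx_k),\qquad K_kg(x)=\int g(x,x')K_k(x,\mathrm dx').$$

Let $\eta_1$ be the initial importance distribution, and set $\mu_1=\eta_1$ and $\mu_k=\pi_{k-1}\otimes K_k$ for $k\geq2$. Throughout, the weights are assumed *valid*: there are measurable functions $G_k(y_k)\in[0,\infty)$ such that

$$G_1\mu_1=\pi_1,\qquad (G_k\mu_k)(\mathrm dy_k)=\pi_k(\mathrm dx_k)L_{k-1}(x_k,\mathrm dx_{k-1})\quad(k\ge2).\tag{1}$$

This is the usual support condition of importance sampling, on which the algorithm is based. When densities exist,

$$G_1=\frac{\pi_1(x_1)}{\eta_1(x_1)},\qquad G_k=\frac{\pi_k(x_k)L_{k-1}(x_k,x_{k-1})}{\pi_{k-1}(x_{k-1})K_k(x_{k-1},x_k)}.$$

The weights evaluated in practice are $Z_1G_1$ and $(Z_k/Z_{k-1})G_k$.

On $E^n$, define the forward and backward laws

$$\eta_n(\mathrm dx_{1:n})=\eta_1(\mathrm dx_1)\prod_{k=2}^nK_k(x_{k-1},\mathrm dx_k),\qquad \widetilde\pi_n(\mathrm dx_{1:n})=\pi_n(\mathrm dx_n)\prod_{k=2}^{n}L_{k-1}(x_k,\mathrm dx_{k-1}).$$

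With $G_{1:k}=G_1\cdots G_k$, repeated use of (1) gives $G_{1:n}\eta_n=\widetilde\pi_n$.

### 2.2. Algorithm and Estimates

Each version of the algorithm returns an estimate $\pi_k^N$ of $\pi_k$ and an estimate of $Z_k$, which we write as $\widehat Z_k=Z_k\Lambda_k$.

• *No resampling.* Draw $N$ independent paths $X^{(j)}_{1:n}$ from $\eta_n$, and set

$$\Lambda_k=\frac1N\sum_{j=1}^NG_{1:k}(X^{(j)}_{1:k}),\qquad \pi_k^N(f)=\frac1{N\Lambda_k}\sum_{j=1}^NG_{1:k}(X^{(j)}_{1:k})f(X_k^{(j)}).$$

• *Multinomial resampling at every iteration.* We treat selecting a parent and moving it as one draw, and let $Y_k^{(j)}$ record the parent and its new position. Let $\mathcal F_{k}$ be generated by the draws up to time $k$, with $\mathcal F_0$ trivial. Given $\mathcal F_{k-1}$, the variables $Y_k^{(1)},\ldots,Y_k^{(N)}$ are independent with common law $\mu_k^N$, where $\mu_1^N=\eta_1$. Writing $m_k^N=N^{-1}\sum_j\delta_{Y_k^{(j)}}$ and $\Lambda_0=1$, the recursion is

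$$\pi_k^N(f)=\frac{m_k^N(G_kf)}{m_k^N(G_k)},\qquad \mu_{k+1}^N=\pi_k^N\otimes K_{k+1},\qquad \Lambda_k=\Lambda_{k-1}\,m_k^N(G_k).\tag{2}$$

If all the weights vanish at time $k$, we put $\pi_k^N=\pi_k$ and give undefined logarithms the value $0$. The proof shows that this event has probability tending to zero, so the convention does not affect the limits.

## 3. Convergence Results

All limits are taken as $N\to\infty$ with $n$ fixed. Convergence in probability is denoted by $\xrightarrow{P}$ and convergence in distribution by $\Rightarrow$.

### 3.1. One Sampling Step

Let $\nu^N$ be random probability measures and $\nu$ a fixed one. We write $\nu^N\rightsquigarrow\nu$ if

$$\nu^N(g_N)\xrightarrow{P}\nu(g)\quad\text{for every deterministic sequence }g_N\to g\text{ in }L^1(\nu).\tag{3}$$

The functions may equivalently be taken real or complex. So that (3) makes sense, the notation includes the requirement that $\nu^N(g)<\infty$ almost surely whenever $g$ takes values in $[0,\infty]$ and $\nu(g)<\infty$. In particular, each $\nu$-null set is almost surely $\nu^N$-null, and the choice of versions in $L^1(\nu)$ is immaterial.

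**Proposition 3.1.** *Suppose that $\nu^N\rightsquigarrow\nu$, where $\nu^N$ is measurable with respect to a $\sigma$-field $\mathcal G_N$. Let $m^N$ be the empirical measure of $N$ variables which, given $\mathcal G_N$, are independent with law $\nu^N$. Then:*

*(a) $m^N\rightsquigarrow\nu$;*

*(b) for every real $h\in L^2(\nu)$,*

$$\mathbb E\Big[\exp\big\{\mathrm i\sqrt N\,(m^N-\nu^N)(h)\big\}\,\Big|\,\mathcal G_N\Big]\xrightarrow{P}\exp\big\{-\tfrac12\operatorname{var}_\nu(h)\big\}.$$

**Remark.** When $\nu^N=\nu$, this contains the classical weak law of large numbers and central limit theorem. Definition (3) is chosen so that their classical proofs by characteristic functions still work when the sampling distribution is random.

### 3.2. The Central Limit Theorem

Let $R_k$ be the density, with respect to $\mu_k$, of the $y_k$-marginal of $\widetilde\pi_n$. Its existence follows from (1), as the proof shows. When the kernels have densities, and $\widetilde\pi_n(x_k)$ denotes a marginal density,

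$$R_1=\frac{\widetilde\pi_n(x_1)}{\eta_1(x_1)},\qquad R_k=\frac{\widetilde\pi_n(x_k)L_{k-1}(x_k,x_{k-1})}{\pi_{k-1}(x_{k-1})K_k(x_{k-1},x_k)}\quad(k\geq2).$$

For real $\varphi\in L^1(\pi_n)$, put $\overline\varphi=\varphi-\pi_n(\varphi)$ and $\overline\varphi_k(x)=\mathbb E_{\widetilde\pi_n}[\overline\varphi(X_n)\mid X_k=x]$.

**Proposition 3.2.** *Assume (1), and let $\varphi\in L^1(\pi_n)$ be real. For both algorithms of Section 2.2, each of the following limits holds whenever its own variance is finite:*

$$\sqrt N\,\big(\pi_n^N(\varphi)-\pi_n(\varphi)\big)\Rightarrow\mathcal N\big(0,\sigma^2(\varphi)\big),\tag{4}$$

$$\sqrt N\,\Big(\log\frac{\widehat Z_n}{Z_1}-\log\frac{Z_n}{Z_1}\Big)\Rightarrow\mathcal N(0,\sigma^2),\tag{5}$$

$$\sqrt N\,\Big(\log\frac{\widehat Z_n}{\widehat Z_1}-\log\frac{Z_n}{Z_1}\Big)\Rightarrow\mathcal N(0,\tau^2).\tag{6}$$

*Without resampling, the variances are*

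$$\sigma^2(\varphi)=\eta_n\big(G_{1:n}^2\,\overline\varphi^{\,2}\big),\qquad \sigma^2=\eta_n\big(G_{1:n}^2\big)-1,\tag{7}$$

*and $\tau^2=\eta_n\big((G_{1:n}-G_1)^2\big)$. With multinomial resampling at every iteration, they are*

$$\sigma^2(\varphi)=\sum_{k=1}^n\mu_k\big(R_k^2\,\overline\varphi_k^{\,2}\big),\qquad \sigma^2=\sum_{k=1}^n\big\{\mu_k(R_k^2)-1\big\},\tag{8}$$

*and $\tau^2=\eta_1\big((R_1-G_1)^2\big)+\sum_{k=2}^n\{\mu_k(R_k^2)-1\}$.*

**Remark.** Formulae (7) are (35) and (36) of DDJ. Since $\widetilde\pi_n(x_n)=\pi_n(x_n)$ and $\overline\varphi_n=\overline\varphi$, formulae (8) are their (37) and (38), term by term. DDJ impose the integrability conditions of Chopin (2004) or Del Moral (2004), under which the variances are finite. Proposition 3.2 therefore covers every case of their result. It allows zero weights and kernels without densities, such as Metropolis-Hastings kernels.

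**Remark.** We state both (5) and (6) because the initial weights need care. The product of estimated ratios in (34) of DDJ is $\widehat Z_n/\widehat Z_1$, whereas their variances (36) and (38) are those of $\widehat Z_n/Z_1$. If $\eta_1=\pi_1$, the estimates coincide and $\tau^2=\sigma^2$. Otherwise the variances can differ. For example, take $n=2$, $\gamma_2=\gamma_1$ and $K_2(x,\cdot)=L_1(x,\cdot)=\pi_1$. Then $G_2=1$, so $\widehat Z_2/\widehat Z_1$ is exact, while $\sigma^2=\operatorname{var}_{\eta_1}(G_1)>0$ if $\eta_1\ne\pi_1$.

### 3.3. Connections to other work

The algebraic part of our proof is known. Identity (12) below is the martingale decomposition of the unnormalized particle measure into local sampling errors, and the fact that these errors are asymptotically independent and Gaussian is the basis of Del Moral (2004, Chapter 9). There it is proved for bounded functions by a central limit theorem for martingale arrays. Combining successive steps through conditional characteristic functions follows Chopin (2004) and Künsch (2005). Rewriting the variance in terms of the backward chain is due to DDJ.

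Künsch (2005) gives a short inductive proof for filtering, which draws on a separate consistency theorem and a conditional central limit theorem. Chopin (2004) works with moments of order $2+\delta$ and invokes an almost sure law of large numbers. Rohrbach and Jack (2022) show that this law can fail in the generality in which it is stated there; we use convergence in probability only. Douc and Moulines (2008) work with second moments. They first establish general limit theorems for triangular arrays, and then follow several classes of admissible functions through mutation and selection.

The closest result is that of Chan and Lai (2013; Theorem 1 and Corollary 1), who already require only a finite asymptotic variance. We do not claim that hypothesis as new. Their argument uses a martingale with separate increments for mutation and resampling, a separately proved law of large numbers for integrable functions (their Lemma 2), and a tail estimate of Lindeberg type (their (3.18)).

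Our contribution is the use of (3) as the induction hypothesis, together with the resulting proof of Proposition 3.1. That one calculation replaces the separate law of large numbers, the tail estimates and the central limit theorem for arrays. The expansion itself is the classical one of Khinchin and Lévy for independent variables (Feller, 1971). Varying test functions also appear in Beskos *et al.* (2016), who analyse adaptive algorithms using a law of large numbers for bounded functions that depend on a convergent parameter.

## 4. Conclusion

Consistency along $L^1$-convergent sequences of test functions is preserved by sampling, weighting and moving, and it makes each sampling error asymptotically Gaussian for square integrable functions. This suffices for the theorem of DDJ. The argument uses the fact that the particles of each generation are conditionally independent and identically distributed. It does not treat residual or adaptive resampling, which lie outside that theorem; for these, see Douc and Moulines (2008) and Chan and Lai (2013).

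## Appendix

**Proof of Proposition 3.1.** A function with finite $\nu^N$-integral is almost surely finite at each sample point, so $m^N$ inherits the finiteness requirement attached to (3).

Let $\rho(s)=e^{\mathrm is}-1-\mathrm is$ for real $s$. This function is $2$-Lipschitz, satisfies $|\rho(s)|\le s^2/2$, and has $\rho(s)/s^2\to-1/2$ as $s\to0$. Suppose that deterministic real functions $u_N\in L^1(\nu)$ satisfy

$$\sqrt N\,\nu^N(u_N)\xrightarrow{P}0,\qquad N\rho(u_N)\to r\ \text{ in }L^1(\nu).\tag{9}$$

Put $z_N=\nu^N(e^{\mathrm iu_N})-1$. Applying (3) to the functions $N\rho(u_N)$ gives

$$Nz_N-\mathrm iN\nu^N(u_N)=\nu^N\big(N\rho(u_N)\big)\xrightarrow{P}\nu(r).$$

With the first condition in (9), this also shows that $N|z_N|^2\xrightarrow{P}0$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, conditional independence yields

$$\mathbb E\big[e^{\mathrm iN(m^N-\nu^N)(u_N)}\,\big|\,\mathcal G_N\big]=e^{-\mathrm iN\nu^N(u_N)}(1+z_N)^N\xrightarrow{P}e^{\nu(r)}.\tag{10}$$

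The two assertions correspond to two choices of $u_N$.

(a) Let $g_N\to g$ in $L^1(\nu)$ be real, fix $t\in\mathbb R$, and take $u_N=tg_N/N$. The first condition in (9) holds because $\nu^N(g_N)\xrightarrow{P}\nu(g)$. The second holds with $r=0$, because

$$N|\rho(u_N)|\le2|t|\,|g_N-g|+N|\rho(tg/N)|,$$

and the last term tends to zero pointwise and is dominated by $2|tg|$. The left side of (10) has modulus at most $1$, so we may take expectations. Thus the characteristic function of $(m^N-\nu^N)(g_N)$ tends to $1$ at every $t$. Hence $(m^N-\nu^N)(g_N)\xrightarrow{P}0$, and $m^N(g_N)\xrightarrow{P}\nu(g)$.

(b) Subtracting a constant, we may assume that $\nu(h)=0$. Take $u_N=h/\sqrt N$. Then $\sqrt N\nu^N(u_N)=\nu^N(h)\xrightarrow{P}0$. Moreover, $N\rho(u_N)$ tends pointwise to $r=-h^2/2$ and is dominated by $h^2/2$. So (9) holds, and (10) is the assertion. $\square$

**Proof of Proposition 3.2.** For both algorithms we shall see that $\Lambda_k\xrightarrow{P}1$ for every $k$. Given this, and using the mean value theorem for the logarithm, the left sides of (4), (5) and (6) are respectively

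$$\sqrt N\,\Lambda_n\pi_n^N(\overline\varphi),\qquad \sqrt N\,(\Lambda_n-1),\qquad \sqrt N\,(\Lambda_n-\Lambda_1),\tag{11}$$

multiplied by factors tending to $1$ in probability, outside an event of vanishing probability. By Slutsky's lemma, it suffices to find the limits of (11).

Without resampling, $\Lambda_k\xrightarrow{P}1$ by the law of large numbers. The quantities (11) are normalized sums of independent copies of the centred variables $G_{1:n}\overline\varphi$, $G_{1:n}-1$ and $G_{1:n}-G_1$, so the classical central limit theorem gives the result. Both classical theorems are the case $\nu^N=\nu=\eta_n$ of Proposition 3.1. We now turn to multinomial resampling.

• *Consistency.* The map $f\mapsto G_kf$ from $L^1(\pi_k)$ to $L^1(\mu_k)$ preserves integrals and norms, by (1). The map $g\mapsto K_{k+1}g$ from $L^1(\mu_{k+1})$ to $L^1(\pi_k)$ preserves integrals and does not increase norms. Both therefore carry convergent sequences to convergent sequences. Proposition 3.1(a) and (2) now give

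$$\mu_k^N\rightsquigarrow\mu_k\quad\Longrightarrow\quad m_k^N\rightsquigarrow\mu_k\quad\Longrightarrow\quad\pi_k^N\rightsquigarrow\pi_k\quad\Longrightarrow\quad\mu_{k+1}^N\rightsquigarrow\mu_{k+1},$$

where the middle implication uses $m_k^N(G_k)\xrightarrow{P}\mu_k(G_k)=1$. Since $\mu_1^N=\mu_1$, these statements hold at all times. In particular, $\Lambda_k\xrightarrow{P}1$.

• *Decomposition of the error.* Let $D_k=\sqrt N(m_k^N-\mu_k^N)$. For real $\psi\in L^1(\pi_n)$, define $f_k\in L^1(\pi_k)$ and $h_k\in L^1(\mu_k)$ backwards in time by

$$f_n=\psi,\qquad h_k=G_kf_k,\qquad f_{k-1}=K_kh_k.$$

By (2), $\Lambda_{k-1}m_k^N(h_k)=\Lambda_k\pi_k^N(f_k)$, and $\mu_k^N(h_k)=\pi_{k-1}^N(f_{k-1})$ for $k\ge2$. As integrals are preserved, $\mu_k(h_k)=\pi_n(\psi)$ for all $k$, and in particular $\mu_1^N(h_1)=\pi_n(\psi)$. The following sum therefore telescopes:

$$\sum_{k=1}^n\Lambda_{k-1}D_k(h_k)=\sqrt N\,\big(\Lambda_n\pi_n^N(\psi)-\pi_n(\psi)\big).\tag{12}$$

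• *Gaussian limit.* Take any real $a_k\in L^2(\mu_k)$ and $t_k\in\mathbb R$, and let $S_k=\sum_{l\le k}t_lD_l(a_l)$, with $S_0=0$. Conditioning on $\mathcal F_{k-1}$, Proposition 3.1(b) and bounded convergence give

$$\mathbb E\,e^{\mathrm iS_k}=\exp\big\{-\tfrac12t_k^2\operatorname{var}_{\mu_k}(a_k)\big\}\,\mathbb E\,e^{\mathrm iS_{k-1}}+o(1).$$

By induction and Lévy's theorem, $D_1(a_1),\ldots,D_n(a_n)$ converge jointly to independent centred normal variables with variances $\operatorname{var}_{\mu_k}(a_k)$. Since $\Lambda_{k-1}\xrightarrow{P}1$,

$$\sum_{k=1}^n\Lambda_{k-1}D_k(a_k)\Rightarrow\mathcal N\Big(0,\sum_{k=1}^n\operatorname{var}_{\mu_k}(a_k)\Big).\tag{13}$$

• *The variances.* By (1), $h_1\mu_1=f_1\pi_1$ and, for $k\ge2$,

$$(h_k\mu_k)(\mathrm dy_k)=(f_k\pi_k)(\mathrm dx_k)\,L_{k-1}(x_k,\mathrm dx_{k-1}).$$

Integrating out $x_k$ gives $f_{k-1}\pi_{k-1}=(f_k\pi_k)L_{k-1}$. By backward induction, $f_k\pi_k$ and $h_k\mu_k$ are the $x_k$-marginal and the $y_k$-marginal of $\psi(x_n)\widetilde\pi_n(\mathrm dx_{1:n})$. Thus $\psi=1$ shows that $R_k$ exists and equals $h_k$, with mean $1$ under $\mu_k$. Likewise $\psi=\overline\varphi$ gives $h_k=R_k\overline\varphi_k$, with mean $0$.

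By (12), the first two quantities in (11) equal the left side of (13) with $a_k=R_k\overline\varphi_k$ and $a_k=R_k$ respectively. Since $\sqrt N(\Lambda_1-1)=D_1(G_1)$, the third is obtained with $a_1=R_1-G_1$ and $a_k=R_k$ for $k\ge2$. In each case $\sum_k\operatorname{var}_{\mu_k}(a_k)$ is the stated variance, and it is finite exactly when every $a_k$ lies in $L^2(\mu_k)$. Hence (13) proves (4), (5) and (6). $\square$
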